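# The Limits of Variational Inference for Constrained Log-Submodular Models with Few Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Djolonga, Jegelka and Krause bound the log-partition function of a log-submodular model over matroid bases by splitting its objective into $M^\natural$-concave terms. For facility location they prove a factor of $e/(e-1)$. We determine how far this factor can be lowered when the objective is a sum of $m$ non-negative monotone $M^\natural$-concave terms and the matroid is a direct sum of uniform and regular matroids. As $m$ grows, the worst-case factor of their bound is
$$\frac{e}{e-1}-m^{-1/2+o(1)}.$$
We construct models on which the bound gains only $O(\sqrt{\log m/m})$ over $e/(e-1)$, and show that no polynomial-time algorithm gains more unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Conversely, the bound gains $m^{-1/2-o(1)}$ on every model in the class, whatever the weights and orders of the terms. Finally, over the same matroids, the bound without any splitting has worst-case factor exactly $1+1/e$ for non-negative monotone submodular objectives.

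## 1 Introduction

Suppose that we select a panel with a fixed number of members from each department, and score it on $m$ criteria. One criterion might be the value of the best matching of members to duties, and another the number of regions represented. Each criterion can depend on all candidates, but each is easy to optimize alone. To quantify our uncertainty about the choice, we give every valid panel a probability proportional to the exponential of its total score.

Djolonga, Jegelka and Krause [1] designed a variational method for such models. It treats the criteria separately and returns an upper bound on the log-partition function. For facility location objectives they prove that the bound is within a factor of $e/(e-1)$. Their analysis ignores how many terms there are, although a model can have very many variables and only a few criteria. We ask how much can be gained in that case, by this method or by any other.

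Our results concern the model class of [1]: sums of non-negative monotone $M^\natural$-concave functions, over direct sums of uniform and regular matroids. We make the following contributions.

- **Lower bounds.** With $m$ terms, the method cannot guarantee a factor below $e/(e-1)-O(\sqrt{\log m/m})$. Neither can any polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **A guarantee with the same exponent.** For every $\delta>0$, the unchanged method achieves $e/(e-1)-c_\delta m^{-1/2-\delta}$. This holds for any number of terms, provided that each element affects at most $m$ of them.
- **The cost of the divergence itself.** If the divergence is minimized exactly, without splitting the objective, the worst-case factor is $1+1/e$.

**Related work.** For the associated maximization problem, the ratio $1-1/e$ was obtained by Calinescu et al. [2] for sums of weighted rank functions and by Shioura [3] for sums of $M^\natural$-concave functions. It is optimal for unbounded $m$ unless $\mathrm P=\mathrm{NP}$ [4]. Submodular dominance [5, 6] readily extends the factor of [1] to their whole model class. Husić et al. [7] improve the correlation gap of a matroid in terms of its rank and girth. Such termwise bounds cannot give our guarantee, because a single term can already have the worst gap. For maximum coverage, $1-1/e$ can be beaten for sets of bounded size and for several geometric families [8]. Chen and Liu [9] give an approximation scheme for counting common bases of two matroids, which corresponds to a single rank term at zero temperature.

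The closest ideas come from constraint satisfaction with bounded arity and degree $D$. Håstad [10] beats a random assignment by $\Omega(1/D)$. Barak et al. [11] obtain $\Omega(1/\sqrt D)$ for odd parity constraints and triangle-free instances, and note that $1/D$ is the right order for Max-Cut and Max-2SAT. We borrow their plan of responding to a random partial solution, and the use of interpolation to isolate one degree [11, 12]. Our terms, however, have unbounded arity, overlap arbitrarily and are coupled by a matroid. We also use the Poisson process of [2] and the block structure of discrete Hessians exploited in [13]. The hardness proof combines Chan's theorem [14] with a degree reduction in the style of Trevisan [15].

## 2 Background — $M^\natural$-concavity, extensions and random bases

Let $V$ be a finite set. We write $F(i\mid S)=F(S+i)-F(S)$, which is zero for $i\in S$. We also write $x(A)=\sum_{i\in A}x_i$, and use $[\![\cdot]\!]$ for the Iverson bracket.

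**$M^\natural$-concavity.** An $M^\natural$-concave function $F\colon2^V\to\mathbb R$ is submodular and has the following two properties [16, Ch. 6].

- **(M1)** For any $p\in\mathbb R^V$, a set maximizes $F(X)-p(X)$ if no single addition, deletion or swap improves it.
- **(M2)** Fix $S$ and let $a_{ig}=F(i\mid S)-F(i\mid S+g)$, which is symmetric in $i,g$. Then $a_{ig}\ge\min(a_{ih},a_{hg})$ for distinct $i,g,h\notin S$.

For monotone $F$ we have $0\le a_{ig}\le a_{ii}=F(i\mid S)$, so (M2) holds for all $i,g,h$.

**Extensions.** The multilinear extension $\tilde f(\mu)$ is the expectation of $F$ when elements are included independently with probabilities $\mu$. The concave closure $\hat f(\mu)$ is the largest expectation of $F$ over all distributions with marginals $\mu$. Restricting these distributions to a family $\mathcal M$ gives $\hat f(\mu\mid\mathcal M)$. For non-negative monotone submodular $F$, the correlation gap inequality [2] states that $\tilde f\ge(1-1/e)\hat f$.

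**Random bases.** Following [1], a direct sum of uniform and regular matroids is called *normalizable*. Let $\mathcal M$ be its set of bases and $\mathbb M$ its base polytope. Every $\mu\in\operatorname{relint}\mathbb M$ is the marginal vector of a distribution $\mathbb Q_\mu(X)\propto e^{\theta(X)}$ on $\mathcal M$. This distribution is strongly Rayleigh [1, 17], and $X\sim\mathbb Q_\mu$ satisfies the following.

- **(Q1)** The coordinates of $\mathbf 1_X$ are negatively associated. Hence $\mathbb E F(X)\ge\tilde f(\mu)$ for every submodular $F$ [5, 6].
- **(Q2)** For each $A$, the count $|X\cap A|$ is distributed as a sum of at most $\operatorname{rank}(A)$ independent Bernoulli variables.
- **(Q3)** The covariance matrix $\Sigma$ of $\mathbf 1_X$ satisfies $\Sigma\preceq\operatorname{diag}(\mu)$.

Property (Q3) expresses log-concavity of the generating polynomial, which here is a product of weighted elementary symmetric polynomials and determinants. By (Q1) and continuity, $\tilde f(x)\le F^*:=\max_{X\in\mathcal M}F(X)$ for all $x\in\mathbb M$.

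## 3 The problem and our approach

We want to approximate $\log\mathcal Z$, where $\mathcal Z=\sum_{X\in\mathcal M}e^{F(X)}$. An $\alpha$-approximation is a number in $[\log\mathcal Z,\alpha\log\mathcal Z]$. We make the assumptions of [1].

(i) $F=\sum_jF_j$, where each $F_j\colon2^V\to[0,\infty)$ is monotone and $M^\natural$-concave.

(ii) $\mathcal M$ is the set of bases of a normalizable matroid.

The model has *degree at most $m$* if every $i\in V$ satisfies $F_j(i\mid\emptyset)>0$ for at most $m$ indices $j$. In particular, a sum of $m$ terms has degree at most $m$.

The bounds (6), (7) and (10) of [1] have the dual forms
$$\begin{aligned}
\mathcal R_0&=\sup_\mu\ \hat f(\mu\mid\mathcal M)+\mathbb H[\mathbb Q_\mu],\\
\mathcal R_1&=\sup_\mu\ \textstyle\sum_j\hat f_j(\mu\mid\mathcal M)+\mathbb H[\mathbb Q_\mu],\\
\mathcal R_2&=\sup_\mu\ \textstyle\sum_j\hat f_j(\mu)+\mathbb H[\mathbb Q_\mu],
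\end{aligned}$$
where $\mu$ ranges over $\operatorname{relint}\mathbb M$ and $\mathbb H$ is the entropy. They satisfy $\log\mathcal Z\le\mathcal R_0\le\mathcal R_1\le\mathcal R_2$. The first comes from minimizing the inclusive Rényi $\infty$-divergence exactly. The other two can be computed efficiently to any precision [1].

Our first step removes the entropy from the question. All proofs are in Appendix A.

**Proposition 1.** *Assume (i) and (ii), and let $\rho>0$. If $F^*\ge\rho\sum_j\hat f_j(\mu)$ for all $\mu\in\operatorname{relint}\mathbb M$, then $\mathcal R_2\le\big(1+\frac1{e\rho}\big)\log\mathcal Z$.*

Taking $\rho=1-1/e$ gives $e/(e-1)$, so we need to show that $\rho$ cannot be too close to this value. From a model in which it is close, we will extract a weighted family of sets. Bounded degree forces this family to be concentrated, while the absence of a good basis forces it to be spread out.

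## 4 The structure of nearly tight models

Assume (i), (ii) and degree at most $m$. Delete all loops and fix $\mu\in\operatorname{relint}\mathbb M$, so that every $\mu_i>0$. Suppose that, after normalization,
$$F_j(\emptyset)=0,\qquad\sum_j\hat f_j(\mu)=1,\qquad F^*\le1-1/e+\varepsilon.\tag{1}$$
Fix an integer $\ell\ge2$ and a number $\gamma\in(0,1/3)$. In Propositions 2–4 and their proofs, implicit constants depend only on $\ell$ and $\gamma$, and $\varepsilon>0$ is sufficiently small in terms of these two parameters.

Let $S_t$ contain each $i$ independently with probability $1-e^{-t\mu_i}$. Put
$$G(t)=\mathbb E F(S_t),\qquad\sigma(t)=G(t)+G'(t)-1.$$
The elements that push the marginal gain of $i$ down to level $s$ form the set
$$T_j(S,i,s)=\{g\in V: F_j(i\mid S+g)\le s\},$$
which grows with both $S$ and $s$. Define a measure $\nu_t$ on subsets of $V$ by
$$\int\varphi\,d\nu_t=\mathbb E\sum_j\sum_i\mu_i\int_0^{F_j(i\mid S_t)}\varphi\big(T_j(S_t,i,s)\big)\,ds,\tag{2}$$
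and let $\Delta(t)=\int|1-\mu(C)|\,d\nu_t(C)$. Call a set $C$ *balanced* if $1/2\le\mu(C)\le2$.

**Proposition 2.** *Under (1), some $t\in[1/4,1/2]$ satisfies $\sigma(t)+\Delta(t)+\Delta(2t)=O(\varepsilon)$. Let $b=1-t$, and let $w$ be the restriction of $\nu_t$ to balanced sets. Then $w$ has total mass $O(1)$, and*
$$\int\prod_{i\in C}(1-bx_i)\,dw(C)\ \ge\ \int e^{-b\mu(C)}\,dw(C)-O(\varepsilon)\qquad\text{for all }x\in\mathbb M.\tag{3}$$

In words, no feasible point covers these sets much better than Poisson sampling does.

To measure how concentrated $w$ is, take a tuple $\tau\in V^\ell$, with repetitions allowed. Let $W(\tau)$ be the $w$-weight of the sets containing all its entries, and define
$$\mu_\tau=\prod_k\mu_{\tau_k},\qquad M(\tau)=\max_kW(\tau_k),\qquad A_\ell=\sum_{\tau\in V^\ell}\mu_\tau\frac{W(\tau)^{3/2}}{M(\tau)^{1/2}}.$$
Tuples with $W(\tau)=0$ contribute zero to all such expressions.

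**Proposition 3.** *Under (1), if the degree is at most $m$, then $A_\ell=\Omega(m^{-1/2})$.*

## 5 Improving on the correlation gap

We now test (3) at random points of $\mathbb M$. We move from $\mu$ towards several independent bases drawn from $\mathbb Q_\mu$, and add a correction that is multilinear in those bases. The correction has a first-order gain and a second-order cost. With one basis, the test shows that the cost is small for a whole class of corrections. With $\ell-1$ bases, it then bounds $A_\ell^2/A_{\ell-1}$.

**Proposition 4.** *Assume (ii). If a measure $w$ on balanced sets has total mass $O(1)$ and satisfies (3), then*
$$A_\ell=O\big(\varepsilon^{(1-3\gamma)(1-2^{1-\ell})}\big).$$

The exponent tends to $1$ as $\ell\to\infty$ and $\gamma\to0$. Comparing with Proposition 3 gives the guarantee.

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ such that every model satisfying (i) and (ii), with degree at most $m$, obeys*
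$$F^*\ge\big(1-1/e+c_\delta m^{-1/2-\delta}\big)\max_{\mu\in\mathbb M}\sum_j\hat f_j(\mu)$$
*and*
$$\log\mathcal Z\le\mathcal R_1\le\mathcal R_2\le\Big(\frac e{e-1}-c_\delta m^{-1/2-\delta}\Big)\log\mathcal Z.$$

## 6 Hard instances

### 6.1 Models with $m$ terms

The exponent $1/2$ is optimal, even for very simple terms. A *class count* is a function that returns the number of classes of a fixed partition of $V$ that meet $X$. It is a matroid rank function, and therefore satisfies (i).

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for all sufficiently large $m$, with $\alpha_m=\frac e{e-1}-c\sqrt{\log m/m}$.*

*(a) Some sum of $m$ class counts on $m^2$ elements, under the constraint $|X|=m$, has $\mathcal R_1\ge\alpha_m\log\mathcal Z$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes an $\alpha_m$-approximation with probability $2/3$ for all sums of $m$ class counts under partition matroid constraints.*

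### 6.2 The bound without decomposition

One could instead spend unlimited computation on $\mathcal R_0$. This lowers the factor from about $1.582$ to about $1.368$, and no further.

**Theorem 3.** *Under (ii), every non-negative monotone submodular $F$ satisfies $\mathcal R_0\le(1+1/e)\log\mathcal Z$. The constant is optimal, even for weighted coverage functions under partition matroid constraints.*

## 7 Conclusion

For the models of [1] with $m$ terms, the decomposed bound has worst-case factor $e/(e-1)-m^{-1/2+o(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method improves the exponent. Our upper and lower estimates of the gain still differ by a factor $m^{o(1)}$. The guarantee also relies on negative dependence, and we have not proved it for arbitrary matroids.

## A Proofs

*Proof of Proposition 1.* Fix $\mu$ and let $a=\sum_j\hat f_j(\mu)$. The mean-field inequality, (Q1) and the correlation gap give
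$$\log\mathcal Z\ge\mathbb E_{\mathbb Q_\mu}F+\mathbb H[\mathbb Q_\mu]\ge(1-1/e)a+\mathbb H[\mathbb Q_\mu].$$
Hence $a+\mathbb H[\mathbb Q_\mu]\le\log\mathcal Z+a/e$. Finally, $a\le F^*/\rho\le(\log\mathcal Z)/\rho$. ∎

### A.1 Nearly tight models

**Lemma 1.** *For $t>0$ we have $t\int(1-\mu(C))_+\,d\nu_t\le\sigma(t)$.*

*Proof.* Fix $j$ and $S$, and define
$$d_i(S)=\int_0^{F_j(i\mid S)}\big(1-\mu(T_j(S,i,s))\big)_+\,ds.$$
The sets $T_j$ grow with $s$. So for each $i\in S$ there is $p_i\in[0,F_j(i\mid S-i)]$ with
$$d_i(S-i)=\int_0^{p_i}\big(1-\mu(T_j(S-i,i,s))\big)ds=p_i-\sum_g\mu_g\big(p_i-F_j(i\mid S-i+g)\big)_+.$$
For $g\notin S$, set
$$p_g=F_j(g\mid S)+\sum_{i\in S}\big(p_i-F_j(i\mid S-i+g)\big)_+.$$
This identity also holds for $g\in S$, where only the summand $i=g$ survives.

No addition or deletion improves $F_j-p$ at $S$. No swap does either, because for $i\in S$ and $g\notin S$,
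$$F_j(S-i+g)-F_j(S)=F_j(g\mid S)-F_j(i\mid S-i+g)\le p_g-p_i.$$
By (M1), $S$ maximizes $F_j-p$. Therefore
$$\hat f_j(\mu)\le F_j(S)-p(S)+\sum_g\mu_gp_g=F_j(S)+\sum_g\mu_gF_j(g\mid S)-\sum_{i\in S}d_i(S-i).$$
Take $S=S_t$. Since $d_i(S)=0$ when $i\in S$,
$$\mathbb E\big[[\![i\in S_t]\!]\,d_i(S_t-i)\big]=(e^{t\mu_i}-1)\,\mathbb E d_i(S_t)\ge t\mu_i\,\mathbb E d_i(S_t).$$
Take expectations, sum over $j$, and use $G'(t)=\sum_g\mu_g\mathbb E F(g\mid S_t)$. ∎

*Proof of Proposition 2.* Lemma 1 gives $\sigma\ge0$. Solving $G+G'=1+\sigma$ yields
$$G(t)=1-e^{-t}+\int_0^te^{u-t}\sigma(u)\,du.$$
Since $G(1)\le\tilde f(\mu)\le F^*$, we obtain $\int_0^1\sigma\le e\varepsilon$.

By (2), the total mass of $\nu_t$ is $G'(t)$, and
$$\int\mu(C)\,d\nu_t=\sum_{i,g}\mu_i\mu_g\,\mathbb E\big[F(i\mid S_t)-F(i\mid S_t+g)\big]=-G''(t).$$
The identity $|1-u|=2(1-u)_++u-1$ and Lemma 1 now give
$$\Delta(t)\le2\sigma(t)/t-\sigma'(t).$$
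Choose $t_1\in[1/8,1/4]$ with $\sigma(t_1)\le8e\varepsilon$. Then $\int_{t_1}^1\Delta\le24e\varepsilon$, and averaging over $[1/4,1/2]$ gives the required $t$. For this $t$,
$$G'(t)\le e^{-t}+O(\varepsilon),\qquad G'(2t)\ge1-G(1)\ge1/e-\varepsilon.\tag{4}$$
In particular, $w$ has mass $O(1)$.

Let $x\in\mathbb M$, and let $Y$ contain each $i$ independently with probability $bx_i$, independently of $S_t$. The inclusion probabilities of $S_t\cup Y$ are at most $t\mu+bx\in\mathbb M$. Hence $\mathbb E F(S_t\cup Y)\le F^*$. Monotonicity and submodularity give
$$1\le F(U)+\sum_i\mu_iF(i\mid U)\quad\text{for every }U\subseteq V,$$
and
$$F_j(i\mid S\cup Y)\le\int_0^{F_j(i\mid S)}[\![Y\cap T_j(S,i,s)=\emptyset]\!]\,ds.$$
Combining these three facts, we get $\int\prod_{i\in C}(1-bx_i)\,d\nu_t\ge1/e-\varepsilon$. On the other hand, (4) gives
$$\int e^{-b\mu(C)}d\nu_t\le e^{-b}G'(t)+\Delta(t)\le1/e+O(\varepsilon).$$
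Unbalanced sets have mass at most $2\Delta(t)$, so (3) follows. ∎

*Proof of Proposition 3.* Let $W_{j,S}$ be the contribution to $W$ of term $j$ and outcome $S$ in (2). Thus $W=\sum_jW_j$, where $W_j=\mathbb E W_{j,S_t}$.

Fix $j$ and $S$, and substitute $\lambda=F_j(i\mid S)-s$. In the notation of (M2), $T_j(S,i,s)=\{g:a_{ig}\ge\lambda\}$. By (M2), the relation $a_{ig}\ge\lambda$ is an equivalence relation on $\{i:a_{ii}\ge\lambda\}$. So (2) gives each of its classes $C$ the weight $\mu(C)\,d\lambda$. Writing $T=T_j(S,i,s)$, we obtain for $\tau'\in V^{\ell-1}$
$$W_{j,S}(i,\tau')=\int_0^{F_j(i\mid S)}\mu(T)\,[\![T\text{ is balanced},\ \tau'\in T^{\ell-1}]\!]\,ds.\tag{5}$$
These sets are nested in $s$. Hence the tuples $\tau'$ for which (5) is positive have total $\mu$-weight at most $2^{\ell-1}$. There are none unless $F_j(i\mid\emptyset)>0$.

Let $S,S'$ be independent copies of $S_t$, so that $S''=S\cup S'$ has the law of $S_{2t}$. Put $D_j=\min(W_{j,S},W_{j,S'})$. For $s<F_j(i\mid S'')$, let $T,T',T''$ be the three corresponding sets, and let
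$$\eta=|1-\mu(T)|+|1-\mu(T')|+|1-\mu(T'')|.$$
Since $T\cup T'\subseteq T''$, we have $\mu(T\cap T')\ge1-\eta$. If $\eta\le1/2$, both $T$ and $T'$ are balanced. In all cases, therefore,
$$[\![T,T'\text{ are balanced}]\!]\,\mu(T\cap T')^{\ell-1}\ge1-2\ell\eta.$$
By (5) and (4),
$$\mathbb E\sum_{j,\tau}\mu_\tau D_j(\tau)\ge\tfrac12\Big(G'(2t)-2\ell\big(2\Delta(t)+\Delta(2t)\big)\Big)\ge\tfrac1{10}.$$
Next, use $M(\tau)\le\sum_kW(\tau_k)$, the support bound after (5), and the degree bound. They give
$$\sum_{j,\tau}\mu_\tau[\![D_j(\tau)>0]\!]M(\tau)\le\ell\,2^{\ell-1}m\sum_i\mu_iW(i)=O(m).$$
Hölder's inequality then yields
$$\tfrac1{10}\le\Big(\mathbb E\sum_{j,\tau}\mu_\tau D_j(\tau)^{3/2}M(\tau)^{-1/2}\Big)^{2/3}\cdot O(m)^{1/3}.$$
By independence and Jensen's inequality, $\mathbb E D_j^{3/2}\le\mathbb E W_{j,S}\cdot\mathbb E W_{j,S'}^{1/2}\le W_j^{3/2}$. Since $\sum_jW_j^{3/2}\le W^{3/2}$, the expression in parentheses is at most $A_\ell$. ∎

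### A.2 Multilinear corrections

We work in $L^2(\mu)$, with $\langle u,v\rangle=\sum_i\mu_iu_iv_i$. A kernel acts by $(Ku)_i=\sum_gK(i,g)\mu_gu_g$. Define the kernel $P$ by
$$\Sigma_{ig}=\mu_i[\![i=g]\!]-\mu_i\mu_gP(i,g).$$
By (Q1), $P$ has non-negative entries. Since $|X|$ is constant, $P\mathbf 1=\mathbf 1$. By (Q3), $0\preceq P\preceq I$.

For balanced $C$, put $v_C=(I-P)\mathbf 1_C$. Then $\|v_C\|^2\le2$ and $\sum_i\mu_i|v_C(i)|\le4$. Moreover,
$$\operatorname{Cov}\big(|X\cap C|,[\![i\in X]\!]\big)=\mu_iv_C(i).\tag{6}$$

**Lemma 2.** *If $\|u\|_\infty\le1/2$, then $\mu\pm\Sigma u\in\mathbb M$. Furthermore, (3) implies $\int\|P\mathbf 1_C\|^2dw=O(\varepsilon)$.*

*Proof.* For $A\subseteq V$, let $q_k$ be the Bernoulli parameters from (Q2). Then
$$(\Sigma u)(A)=\sum_{i\in A,\,g\notin A}\mu_i\mu_gP(i,g)(u_i-u_g).$$
Its absolute value is at most
$$\operatorname{Var}|X\cap A|=\sum_kq_k(1-q_k)\le\operatorname{rank}(A)-\mu(A).$$
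It vanishes for $A=V$. These are the constraints defining $\mathbb M$.

For $A=C$, let $\kappa_C=\sum_kq_k^2=\langle\mathbf 1_C,P\mathbf 1_C\rangle$, so that $\|P\mathbf 1_C\|^2\le\kappa_C\le2$. We have
$$\mathbb E(1-b)^{|X\cap C|}=\prod_k(1-bq_k)\le e^{-b\mu(C)-b^2\kappa_C/2}.$$
Averaging (3) over $x=\mathbf 1_X$ gives $\int\kappa_C\,dw=O(\varepsilon)$. ∎

Let $1\le r<\ell$ and $\Psi\colon V^{r+1}\to\mathbb R$. Define its multilinear form and its Gram kernel by
$$\Psi[u_0,\dots,u_r]=\sum_{\tau\in V^{r+1}}\mu_\tau\Psi(\tau)\prod_ku_k(\tau_k),\qquad K_\Psi(i,g)=\sum_{\tau\in V^r}\mu_\tau\Psi(i,\tau)\Psi(g,\tau).$$
Call $\Psi$ *tame* if, for every $i$, each iterated norm of $\Psi(i,\cdot)$ is $O(1)$. An iterated norm applies an $L^{p_k}(\mu)$ norm to each of the $r$ arguments in turn, with arbitrary $p_k\in[2,\infty)$. Finally, let
$$\Lambda(K)=\int\langle v_C,Kv_C\rangle\,dw.$$

**Lemma 3.** *If $\Psi$ is tame, then*
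$$\Big|\int e^{-b\mu(C)}\Psi[v_C,\dots,v_C]\,dw\Big|=O\big(\varepsilon^{1-3\gamma}+\varepsilon^\gamma\Lambda(K_\Psi)\big).$$

*Proof.* Draw $X^1,\dots,X^r$ independently from $\mathbb Q_\mu$. Put $\xi^k=\mathbf 1_{X^k}-\mu$, $N_C^k=|X^k\cap C|$, and
$$y_i=\sum_{\tau\in V^r}\Psi(i,\tau)\,\xi^1_{\tau_1}\cdots\xi^r_{\tau_r}.$$
By independence, (6) and (Q3),
$$\mathbb E\Big[\langle v_C,y\rangle\prod_kN_C^k\Big]=\Psi[v_C,\dots,v_C],\qquad\mathbb E\langle v_C,y\rangle^2\le\langle v_C,K_\Psi v_C\rangle.\tag{7}$$

*Moments.* Rosenthal's inequality holds for negatively associated variables [18]. Applied separately to the positive and negative parts of a vector $u$, it gives, for fixed $q\ge2$,
$$\Big(\mathbb E\Big|\sum_gu_g\xi_g^k\Big|^q\Big)^{1/q}\le c_q\big(\|u\|_{L^2(\mu)}+\|u\|_{L^q(\mu)}\big).$$
Apply this to one $\xi^k$ at a time, conditioning on the others. After each application, Minkowski's inequality moves the remaining expectation inside the norm over $g$. This bounds $(\mathbb E|y_i|^q)^{1/q}$ by $c_q^r$ times a sum of $2^r$ iterated norms. So every fixed moment of $y_i$ is $O(1)$. The same holds for $N_C^k$ by (Q2).

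*The test points.* Let $\theta=\varepsilon^{2\gamma}$, $\bar y_i=y_i[\![|y_i|\le1/(2\theta)]\!]$ and $z=\theta\Sigma\bar y$. Lemma 2 gives $\mu\pm z\in\mathbb M$, and hence $|z(C)|\le\mu(C)\le2$. A sufficiently high moment shows that $\mathbb E(y_i-\bar y_i)^2=O(\varepsilon^2)$. Since $z(C)=\theta\langle v_C,\bar y\rangle$, it follows that
$$\mathbb E\big(z(C)-\theta\langle v_C,y\rangle\big)^2=O(\varepsilon^2).\tag{8}$$
For $0\le p\le1/(4r)$, put $\beta=b-rp\in[1/4,3/4]$ and define $x^\pm\in\mathbb M$ by
$$bx^\pm=\beta(\mu\pm z)+p\sum_k\mathbf 1_{X^k}.$$
Let $\phi_C(p)=e^{-(b-rp)\mu(C)}\prod_k(1-p)^{N_C^k}$. Then $0\le\phi_C\le1$, and (Q2) gives $\mathbb E\phi_C\le e^{-b\mu(C)}$.

We use $1-\sum_ka_k\le\prod_k(1-a_k)$ for $a_k\in[0,1]$, and $e^{-u}\le1-u+2u^2$ for $|u|\le2$. They give
$$\prod_{i\in C}(1-bx_i^\pm)\le\phi_Ce^{\mp\beta z(C)}\le\phi_C\mp\beta\phi_Cz(C)+2z(C)^2.$$
Insert this into (3) for both signs and take expectations. By (7) and (8), the function $J(p)=\int\mathbb E[\phi_C(p)\langle v_C,y\rangle]\,dw$ satisfies
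$$\sup_{0\le p\le1/(4r)}|J(p)|=O\big(\varepsilon/\theta+\theta\Lambda(K_\Psi)\big).\tag{9}$$

*Interpolation.* Expand $\phi_C^{(r)}(0)$ by the Leibniz rule. If the factor $(1-p)^{N_C^k}$ is not differentiated, the resulting term does not depend on $X^k$, and so is orthogonal to $y$. Only the term that differentiates each of these $r$ factors once remains. By (7),
$$J^{(r)}(0)=(-1)^rr!\int e^{-b\mu(C)}\Psi[v_C,\dots,v_C]\,dw.$$
For fixed $n$ we have $|\phi_C^{(n)}|=O\big((1+\sum_kN_C^k)^n\big)$, so $|J^{(n)}|=O(1)$.

Put $h=\varepsilon^{\gamma/r}$ and fix $n\ge r+r/\gamma$. On $[0,h]$, the Taylor polynomial of $J$ at $0$ of degree $n-1$ is bounded by $\sup|J|+O(h^n)$. Rescale this interval to $[0,1]$. All norms on polynomials of a fixed degree are equivalent, so
$$|J^{(r)}(0)|=O\big(h^{-r}\sup|J|+h^{n-r}\big)=O\big(\varepsilon^{-\gamma}\sup|J|+\varepsilon\big).$$
Together with (9), this proves the lemma. ∎

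**Lemma 4.** *If $0\preceq K\preceq I$ and $K(i,i)\le1$ for all $i$, then $\Lambda(K)=O(\varepsilon^{1-3\gamma})$.*

*Proof.* We have $|K(i,g)|\le1$ and $\|K(i,\cdot)\|^2=K^2(i,i)\le K(i,i)\le1$. So $\Psi=K$ is tame with $r=1$, and its Gram kernel is $K^2\preceq K$. Lemma 3 gives
$$e^{-2}\Lambda(K)=O\big(\varepsilon^{1-3\gamma}+\varepsilon^\gamma\Lambda(K)\big).$$
For small $\varepsilon$, the last term can be absorbed on the left. ∎

*Proof of Proposition 4.* Let $r=\ell-1$, and let $\tau^{-k}$ denote $\tau\in V^\ell$ without its $k$-th entry. Define
$$M'(\tau)=\max_kW(\tau^{-k}),\qquad\Psi(\tau)=\frac{W(\tau)}{\sqrt{M(\tau)M'(\tau)}}.$$
The tensor $\Psi$ is symmetric and non-negative.

First, $\Psi(i,\tau')^2\le W(i,\tau')/W(i)$. As a function of $\tau'\in V^r$, the right side is an average of indicators of sets $C^r$ with $\mu(C)\le2$. The triangle inequality for iterated norms with exponents $p_k/2$ shows that $\Psi$ is tame. It also shows that $K_\Psi(i,i)\le2^r$.

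Second, $\Psi(i,\tau')\le W(i,\tau')/\sqrt{W(i)W(\tau')}$. Therefore
$$\sum_{\tau'}\mu_{\tau'}\Psi(i,\tau')\sqrt{W(\tau')}\le2^r\sqrt{W(i)},\qquad\sum_i\mu_i\Psi(i,\tau')\sqrt{W(i)}\le2\sqrt{W(\tau')}.$$
The Schur test gives $K_\Psi\preceq2^\ell I$. So Lemma 4 applies to $2^{-\ell}K_\Psi$, and Lemma 3 yields
$$\Big|\int e^{-b\mu(C)}\Psi[v_C,\dots,v_C]\,dw\Big|=O(\varepsilon^{1-3\gamma}).$$

We now replace $v_C$ by $\mathbf 1_C=v_C+P\mathbf 1_C$, one argument at a time. By symmetry, each error has the form $\Psi[u_1,P\mathbf 1_C,u_2,\dots,u_r]$ with $u_k\in\{\mathbf 1_C,v_C\}$. By Cauchy–Schwarz, its absolute value is at most
$$\langle u_1,K_\Psi u_1\rangle^{1/2}\,\|P\mathbf 1_C\|\prod_{k\ge2}\|u_k\|=O\big(\langle v_C,K_\Psi v_C\rangle+\|P\mathbf 1_C\|^2\big).$$
Lemmas 2 and 4 bound the integral of this error. Since $\Psi\ge0$ and $e^{-b\mu(C)}\ge e^{-2}$, we conclude that
$$B:=\sum_\tau\mu_\tau\frac{W(\tau)^2}{\sqrt{M(\tau)M'(\tau)}}=\int\Psi[\mathbf 1_C,\dots,\mathbf 1_C]\,dw=O(\varepsilon^{1-3\gamma}).$$

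A further application of Cauchy–Schwarz gives
$$A_\ell^2\le B\sum_\tau\mu_\tau W(\tau)\sqrt{\frac{M'(\tau)}{M(\tau)}}\le B\sum_k\sum_\tau\mu_\tau W(\tau)\sqrt{\frac{W(\tau^{-k})}{M(\tau^{-k})}}\le2\ell BA_{\ell-1}.$$
The last step uses $\sum_{\tau_k}\mu_{\tau_k}W(\tau)\le2W(\tau^{-k})$. The same argument applies to every tuple length from $2$ to $\ell$. Since $A_1=\int\mu(C)\,dw=O(1)$, induction completes the proof. ∎

*Proof of Theorem 1.* For ratios at most $1$, adding non-negative constants to the terms preserves the first claim. So we may assume $F_j(\emptyset)=0$. By concavity it suffices to treat $\mu\in\operatorname{relint}\mathbb M$. The case $\sum_j\hat f_j(\mu)=0$ is trivial, and otherwise we scale this sum to $1$.

Choose $\ell$ and $\gamma$ with $(1-3\gamma)(1-2^{1-\ell})\ge1/(1+2\delta)$. Let $\varepsilon>0$ be any number satisfying (1). Either $\varepsilon$ exceeds a constant depending only on $\delta$, or Propositions 2–4 give $m^{-1/2}=O(\varepsilon^{1/(1+2\delta)})$. In both cases $\varepsilon=\Omega(m^{-1/2-\delta})$, which proves the first claim.

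For $\rho=1-1/e+\eta\le1$ with $\eta\ge0$, we have
$$1+\frac1{e\rho}\le\frac e{e-1}-\frac\eta{e-1}.$$
The second claim follows from Proposition 1 after decreasing $c_\delta$. ∎

### A.3 Lower bounds

We use the following form of Azuma's inequality. Suppose that a function of independent uniform permutations is determined by the images of $L$ fixed points, and changes by at most $2$ under any transposition. Then it exceeds its mean by $u$ with probability at most $\exp(-u^2/(8L))$.

*Proof of Theorem 2(a).* Let $|V|=m^2$. Draw $m$ independent uniform partitions of $V$ into $m$ classes of size $m$, and let $F_j$ be their class counts. For each $j$, the set $V$ splits into $m$ transversals of the $j$-th partition. Thus $\hat f_j(\mu\mid\mathcal M)=m$ at $\mu\equiv1/m$, and $\mathcal R_1\ge m^2$.

Fix $X$ with $|X|=m$. A given class misses $X$ with probability
$$\prod_{k=0}^{m-1}\Big(1-\frac m{m^2-k}\Big)\ge1/e-O(1/m).$$
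Apply Azuma's inequality with $L=m^2$, and take a union bound over the at most $(em)^m$ bases. For some choice of the partitions,
$$F^*\le m^2\big(1-1/e+O(\sqrt{\log m/m})\big).$$
The claim follows from $\log\mathcal Z\le F^*+m\log(em)$. ∎

*Proof of Theorem 2(b).* Choose a prime $q\in[m,2m]$ and let
$$H=\{(a+bi)_{i\in\mathbb F_q}:a,b\in\mathbb F_q\}.$$
Any two coordinates of a uniform element of this subgroup are independent and uniform.

Consider $\mathbb F_q$-valued variables divided into $q$ disjoint groups, and a list of constraints. A constraint specifies a variable $v_i$ from each group $i$ and shifts $s_i\in\mathbb F_q$. Its *pattern* under an assignment $\chi$ is $(\chi(v_i)-s_i)_i$, and it is satisfied if the pattern lies in $H$. Chan's theorem [14, Thm. 1.1], whose instances have this $q$-partite form, states that for every fixed $\eta>0$ it is NP-hard to distinguish two cases.

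- *Yes:* some assignment satisfies at least a $1-\eta$ fraction of the constraints.
- *No:* every assignment satisfies at most a $q^{2-q}+\eta$ fraction.

Take $\eta=q^{1-q}$. Adding a constant to the variables of each group translates all patterns by an arbitrary vector. So in the No case, under any assignment, each coset of $H$ receives at most $1+1/q$ times its uniform share of the patterns.

Replace every constraint by $q$ copies with shifts $s_i+bi$, one for each $b\in\mathbb F_q$. Define the *score* of an assignment as the average number of distinct entries in a pattern, divided by $q$. A non-constant element of $H$ has $q$ distinct entries, so in the Yes case some score is at least $1-2/q$. The average over the $q$ copies of a constraint depends only on the coset of its original pattern. So in the No case every score is at most
$$(1+1/q)\big(1-(1-1/q)^q\big)=1-1/e+O(1/q).$$

A *slot* is a pair $(c,i)$ consisting of a new constraint and a position in it. Let $N$ be the number of slots. Let $V$ consist of all pairs of a slot and a value in $\mathbb F_q$, and let the bases choose one value per slot. For each $j\le m$ and each variable, independently permute the slots holding that variable uniformly at random. Call the resulting permutation of all slots $\pi_j$. Let $F_j$ be the class count of the partition of $V$ into the sets
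$$\{(\pi_j(c,i),\,s_{c,i}+a):i\in\mathbb F_q\},$$
one for each constraint $c$ and each $a\in\mathbb F_q$.

In the Yes case, give every slot the value of its variable. This shows that $\log\mathcal Z\ge mN(1-2/q)$ for every choice of the permutations.

In the No case, fix a basis $X$. Consider the random assignment that gives each variable, independently, the value of $X$ at one of its slots chosen uniformly. The variables of a constraint are distinct, so $\mathbb E F_j(X)/N$ equals the expected score of this assignment. It is therefore at most $1-1/e+O(1/q)$.

Apply Azuma's inequality with $L=mN$ and $u=4N\sqrt{m\log q}$, and take a union bound over the $q^N$ bases. With probability at least $1-q^{-N}$,
$$\log\mathcal Z\le F^*+N\log q\le mN\big(1-1/e+O(\sqrt{\log m/m})\big).$$
If the constant in $\alpha_m$ is large enough, an $\alpha_m$-approximation separates the two cases. ∎

*Proof of Theorem 3.* Let $a=\hat f(\mu\mid\mathcal M)$. Then $a\le\hat f(\mu)$ and $a\le F^*\le\log\mathcal Z$. As in the proof of Proposition 1,
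$$a+\mathbb H[\mathbb Q_\mu]\le\log\mathcal Z+a/e\le(1+1/e)\log\mathcal Z.$$

For optimality we use a product function of the kind familiar from value-query lower bounds [19]. Let $V$ be a $k\times d$ grid, and let the bases choose one cell in each row. Let $x_l$ be the number of cells of $X$ in column $l$, divided by $k$. Put
$$F(X)=\beta\Big(1-\prod_{l=1}^d(1-x_l)\Big),\qquad\beta=ek\log d.$$
This is a weighted coverage function: $F(X)/\beta$ is the probability that $X$ meets a set containing one independent uniform cell from each column. The columns are bases of value $\beta$, and they average to the uniform marginals. Hence
$$\mathcal R_0\ge\beta+k\log d=(1+1/e)\beta.$$

For a basis, $x$ is a probability vector. There are at most $(k+1)^d$ such vectors, and each corresponds to at most $e^{k\mathbb H[x]}$ bases. Fix $\eta\in(0,1)$ and let $s=\sum_{l:\,x_l\le\eta}x_l$. Then
$$\mathbb H[x]\le s\log d+1+\log(1/\eta),\qquad\prod_l(1-x_l)\ge s\,e^{-1/(1-\eta)}.$$
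In the product, the large coordinates contribute at least $s$ and the small ones at least $e^{-s/(1-\eta)}$. Consequently,
$$\frac{\log\mathcal Z}\beta\le1+\big(e^{-1}-e^{-1/(1-\eta)}\big)+\frac{1+\log(1/\eta)}{e\log d}+\frac{d\log(k+1)}{ek\log d}.$$
Let $k\to\infty$, then $d\to\infty$, then $\eta\to0$. The right side tends to $1$, so $\mathcal R_0/\log\mathcal Z$ comes arbitrarily close to $1+1/e$. ∎
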